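# Distributed Robust Kalman Filtering over Channels with Unbounded Unimodal Noise of Unknown Intensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors estimate the state of a possibly unstable system by exchanging estimates and covariance matrices over noisy links. He, Johansson and Fang obtained a bounded mean square error when all link noise obeys known almost sure bounds. We remove these bounds by changing only the fusion step. Conditionally on the past, the matrix noise may be the sum of two terms: a tight star-unimodal term of unknown intensity, possibly with no finite moment, and a uniformly integrable term with a known first-moment bound. The noise on the estimates needs only a bounded, unknown second moment. We prove that the mean square error is uniformly bounded if the network is strongly connected, the dynamics are bounded and uniformly invertible, the effective process covariance is bounded, and the system is collectively observable. Detectability suffices if the self-weights are close enough to one. A gate extends the result to Cauchy noise on the entire message, provided that the plant disturbances have slightly more than two moments. Counterexamples show that clipping the received matrices is not enough, and that symmetry cannot replace unimodality.

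## I. Introduction

Covariance intersection (CI) [2] lets a sensor fuse the estimates of its neighbors without knowing their correlations. With one exchange per time step, it yields a bounded mean square error (MSE) under collective observability [3], [4]. Later work treats collective detectability [5], convergence of the covariances [6], and time-varying graphs that need not be connected [7]. These results assume that messages arrive intact.

Noise on the transmitted estimates was considered in [8], [9]. Noise on the transmitted covariance matrices is harder to handle, because these matrices determine the fusion weights. It enters the error dynamics multiplicatively and can make a poor estimate look accurate. The closest result is due to He, Johansson and Fang [1, Theorem III.1]. Their distributed robust Kalman filter (DRKF) tolerates noise on both parts of the message, if the receiver knows almost sure bounds on it. Event-triggered filters also rely on a known bound on the mismatch [10]. Such assumptions exclude Gaussian channels.

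For time-invariant systems over Gaussian networks, the best MSE exponent at high signal-to-noise ratio is studied in [11]. Link noise of infinite variance is treated in [12], [13], for a static parameter. We know of no earlier MSE bound for a CI filter that tracks an unstable system while its matrices suffer unbounded noise, or noise of unknown size.

This paper makes three contributions.

- We design a fusion rule for matrix noise consisting of a tight star-unimodal part and a uniformly integrable part with a known first-moment bound (Algorithm 1). For invertible dynamics and a strongly connected network, under the observability and noise conditions of Sections II and III, its MSE is uniformly bounded (Theorem 3.1). This covers the channels of [1]. It also covers Gaussian channels of every variance with one fixed filter.
- We add a gate (Algorithm 2). The MSE then stays bounded when the noise on the estimates and the unimodal part have only a moment of some unknown positive order. The other disturbances need slightly higher moments than before (Theorem 4.1).
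- We show that clipping the received matrices fails under strong Gaussian noise. For a class of rules that includes Algorithm 1, we show that symmetry cannot replace unimodality, and that a lower moment cannot replace the first (Propositions 5.1 and 5.2).

The prediction step, the update step and the message format are those of [1]. The Lyapunov function is the usual one for CI [3]. The main new tool is a bound on the expected overconfidence of a received matrix that does not depend on the noise scale (Lemma 3.1). It uses the representation of unimodal laws in [14]. It is related in spirit to inference from a single unimodal observation [15], [16] and to the integrable calibrators of [17]. The gate combines validation gating [18] with the zooming idea of quantized control [19].

Section II formulates the problem. Sections III and IV present the two filters, Section V gives the counterexamples, and Section VI concludes. Proofs are in the Appendix.

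### Notations

The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_1$ is the $\ell^1$ norm. Symmetric matrices are compared in the semidefinite order unless an inequality is called entrywise. For $Y=O\,\mathrm{diag}(y_l)O^T$ with $O$ orthogonal, $h(Y)=O\,\mathrm{diag}(h(y_l))O^T$, and $|Y|$ is defined in the same way. The symbol $\mathsf C$ is a finite deterministic constant that does not depend on time and may change between occurrences.

## II. Problem Formulation

### A. Motivating example

Let two sensors with equal weights run the DRKF of [1] on a scalar system. Suppose the only channel noise is an independent Gaussian term on the variance sent from sensor 2 to sensor 1. The first fused error of sensor 1 is
$$\tilde e_1+\frac{s_1}{s_1+s_2}(\tilde e_2-\tilde e_1),$$
where $\tilde e_j$ are the local errors and $s_j$ are the variances available to sensor 1, plus design constants. Here $s_1>0$ is deterministic and $s_2$ is Gaussian, so $E\{(s_1+s_2)^{-2}\}=\infty$. Unless $\tilde e_1=\tilde e_2$ almost surely, the MSE is infinite after one step, however weak the noise is.

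### B. Preliminaries

We use the model of [1]:
$$x_{k+1}=(A_k+\zeta_kF_k)x_k+w_k,\qquad y_{k,i}=\gamma_{k,i}C_{k,i}x_k+v_{k,i}.\tag{1}$$
Here $x_k\in\mathbb R^n$, $y_{k,i}\in\mathbb R^{n_i}$, and $i\in\{1,\dots,N\}$ with $N\ge2$. The scalars $\zeta_k$ and $\gamma_{k,i}$ model multiplicative noise and fading. Sensor $i$ holds an estimate $\hat x_{k,i}$ with error $e_{k,i}=\hat x_{k,i}-x_k$.

**Assumption 2.1.** The variables $x_0,\zeta_k,w_k,\gamma_{k,i},v_{k,i}$ are mutually independent, $\zeta_k,w_k,v_{k,i}$ have zero mean, and $E\gamma_{k,i}=\tau_{k,i}$. There are known deterministic bounds
$$E\{x_0x_0^T\}\le\Pi_0,\quad E\zeta_k^2\le\mu_k,\quad E\{w_kw_k^T\}\le Q_k,$$
$$\operatorname{Var}\gamma_{k,i}\le\varphi_{k,i},\quad E\{v_{k,i}v_{k,i}^T\}\le R_{k,i},\quad E\{e_{0,i}e_{0,i}^T\}\le P_{0,i},$$
with $R_{k,i},P_{0,i}>0$. Moreover, $Q_k\ge\underline qI$ and $\tau_{k,i}^2C_{k,i}^TR_{k,i}^{-1}C_{k,i}\le b_HI$ for some $\underline q,b_H>0$.

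Define
$$\bar Q_k=Q_k+\mu_kF_k\Pi_kF_k^T,\qquad \Pi_{k+1}=A_k\Pi_kA_k^T+\bar Q_k,\qquad \bar C_{k,i}=\tau_{k,i}C_{k,i},$$
$$\bar R_{k,i}=R_{k,i}+\varphi_{k,i}C_{k,i}\Pi_kC_{k,i}^T,\qquad H_{k,i}=\bar C_{k,i}^T\bar R_{k,i}^{-1}\bar C_{k,i}\le b_HI.$$
Independence and induction give $E\{x_kx_k^T\}\le\Pi_k$ [1, Lemma III.1]. Hence the effective disturbances $\bar w_k=x_{k+1}-A_kx_k$ and $\bar v_{k,i}=y_{k,i}-\bar C_{k,i}x_k$ have second moments at most $\bar Q_k$ and $\bar R_{k,i}$. With $\bar n=\max_in_i$, we obtain
$$d_{k,i}:=\bar w_{k-1}^T\bar Q_{k-1}^{-1}\bar w_{k-1}+\bar v_{k,i}^T\bar R_{k,i}^{-1}\bar v_{k,i},\qquad Ed_{k,i}\le n+\bar n.\tag{2}$$

The network $\mathcal G$ is described by a row-stochastic matrix $[a_{i,j}]$ with positive diagonal. A pair $(j,i)$ with $j\ne i$ is a link if $a_{i,j}>0$. Put $a_*=\min_ia_{i,i}$ and $a^*=\max_ia_{i,i}$. If $\mathcal G$ is strongly connected, then $a^*<1$.

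At time $k$, sensor $j$ computes, stores and transmits a pair $(\tilde x_{k,j},\tilde P_{k,j})$. Over the link $(j,i)$, sensor $i$ receives
$$\check x_{k,i,j}=\tilde x_{k,j}+\varepsilon_{k,i,j},\qquad Y_{k,i,j}=\tilde P_{k,j}+D_{k,i,j},\tag{3}$$
where $D_{k,i,j}$ is symmetric.

Let $\{\mathcal F_k\}$ be a filtration. The initial state, the initial estimates and the entire noise sequences in (1) are $\mathcal F_0$-measurable. All channel variables of time $k$ are $\mathcal F_k$-measurable. We write $E_k$ and $\Pr_k$ for conditioning on $\mathcal F_k$, and set $\nu=n(n+1)/2$.

**Assumption 2.2.** On every link and for $k\ge1$,
$$D_{k,i,j}=B_{k,i,j}+U_{k,i,j}Z_{k,i,j},$$
where $B_{k,i,j},Z_{k,i,j}$ are symmetric, $U_{k,i,j}$ is scalar, and the following hold.

1. Given $\mathcal F_{k-1}$ and all matrices $B,Z$ of time $k$, each $U_{k,i,j}$ has density $\nu u^{\nu-1}$ on $[0,1]$.
2. $E_{k-1}\|B_{k,i,j}\|\le\delta$ for a known $\delta>0$.
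3. There is a deterministic, unknown function $\psi$ with $\psi(t)\to0$ as $t\to\infty$ such that
$$E_{k-1}\{\|B_{k,i,j}\|1_{\{\|B_{k,i,j}\|>t\}}\}+\Pr\nolimits_{k-1}\{\|Z_{k,i,j}\|>t\}\le\psi(t).$$

**Assumption 2.3.** $E_{k-1}\|\varepsilon_{k,i,j}\|^2\le\sigma^2$ on every link, for an unknown constant $\sigma$.

A random vector in $\mathbb R^\nu$ whose density is nonincreasing along every ray from the origin is called *star-unimodal*. Such a vector has the law of $UZ$, with $U$ as in 1) and independent of $Z$ [14]. After enlarging the probability space, Assumption 2.2 therefore covers the following channels.

- **Unimodal noise of unknown intensity.** The $D_{k,i,j}$ are independent of each other and of the plant, with a fixed star-unimodal density on each link. Examples are independent centered Gaussian, Laplace, uniform or Cauchy upper-triangular entries of arbitrary scales. Here $B=0$, so every $\delta>0$ is valid and no noise parameter has to be known.
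- **The channels of [1].** Take $Z=0$ and let $\delta$ dominate the known bounds.
- **Biased or message-dependent noise** with a known conditional second-moment bound. Again take $Z=0$.

### C. Problem

We keep the messages (3) and ask three questions.

(a) Which fusion weights give a bounded MSE under Assumptions 2.2 and 2.3? (Theorem 3.1)

(b) Can the noise on the estimates have infinite variance? (Theorem 4.1)

(c) Which restrictions on the channel are needed? (Propositions 5.1 and 5.2)

## III. Distributed Filter Design

CI weights an estimate by the inverse of its covariance matrix. We replace the inverse of a received matrix $Y$ by $h(Y)$, where
$$h(y)=\frac{c}{(\delta+|y|)\big(1+\ln(1+|y|/\delta)\big)^2},\qquad c=\frac1{4n(\nu+1)}.\tag{4}$$
This function satisfies
$$0<h\le c/\delta,\qquad |y|h(y)\le c,\qquad \int_{\mathbb R}h=2c.\tag{5}$$
For $P>0$ we have $h(Y)\le\operatorname{Tr}(Ph(Y))\,P^{-1}$. Thus $\operatorname{Tr}(Ph(Y))$ bounds the factor by which the receiver overstates the sender's information.

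**Lemma 3.1.** Let $P>0$ and the symmetric matrices $B,Z$ be deterministic, and let $U$ have density $\nu u^{\nu-1}$ on $[0,1]$. Then
$$E\operatorname{Tr}\big(P\,h(P+B+UZ)\big)\le nc\,(1+2\nu+\|B\|/\delta).$$

*Proof.* See Appendix A.

The bound involves neither $P$ nor $Z$. Such a bound forces $h$ to be integrable. Indeed, for $n=1$, $B=0$ and $Z=-P$, the left-hand side equals $\int_0^Ph$. This is the reason for the logarithm in (4).

---

**Algorithm 1.** For $k\ge1$, each sensor $i$ performs the following steps.

*Prediction:*
$$\bar x_{k,i}=A_{k-1}\hat x_{k-1,i},\qquad \bar P_{k,i}=A_{k-1}P_{k-1,i}A_{k-1}^T+\bar Q_{k-1}.$$

*Update:*
$$\tilde P_{k,i}=(\bar P_{k,i}^{-1}+H_{k,i})^{-1},\qquad \tilde x_{k,i}=\bar x_{k,i}+\tilde P_{k,i}\bar C_{k,i}^T\bar R_{k,i}^{-1}(y_{k,i}-\bar C_{k,i}\bar x_{k,i}).$$

*Fusion:* With $\chi_{k,i,j}=1$,
$$P_{k,i}^{-1}=a_{i,i}\tilde P_{k,i}^{-1}+\sum_{j\ne i}a_{i,j}\chi_{k,i,j}h(Y_{k,i,j}),$$
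$$\hat x_{k,i}=P_{k,i}\Big(a_{i,i}\tilde P_{k,i}^{-1}\tilde x_{k,i}+\sum_{j\ne i}a_{i,j}\chi_{k,i,j}h(Y_{k,i,j})\check x_{k,i,j}\Big).$$

---

The filter is well defined even when $Y_{k,i,j}$ is indefinite. It needs one symmetric eigendecomposition per received message. The switches $\chi_{k,i,j}$ are included for Section IV. Lemmas 3.2 and 3.4 hold on every sample path, for arbitrary $\chi_{k,i,j}\in\{0,1\}$.

Let $\tilde e_{k,i}=\tilde x_{k,i}-x_k$, and define
$$V_{k,i}=e_{k,i}^TP_{k,i}^{-1}e_{k,i},\qquad \tilde V_{k,i}=\tilde e_{k,i}^T\tilde P_{k,i}^{-1}\tilde e_{k,i},$$
$$\Lambda_{k,i,j}=\operatorname{Tr}\big(\tilde P_{k,j}h(Y_{k,i,j})\big),\qquad f_{k,i}=\frac{3c}{\delta}\sum_{j\ne i}a_{i,j}\chi_{k,i,j}\|\varepsilon_{k,i,j}\|^2.$$
Stack $V_{k,i},\tilde V_{k,i},d_{k,i},f_{k,i}$ into vectors $V_k,\tilde V_k,d_k,f_k\in\mathbb R^N$. Let $M_k$ be the $N\times N$ matrix with diagonal entries $a_{i,i}$, entries $\frac32a_{i,j}\Lambda_{k,i,j}$ on links, and zeros elsewhere.

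**Lemma 3.2.** Entrywise, $\tilde V_k\le V_{k-1}+d_k$ and $V_k\le M_k\tilde V_k+f_k$.

**Proposition 3.1.** Under Assumptions 2.1–2.3 and $a^*<1$, Algorithm 1 satisfies
$$EV_{k,i}\le\frac{4(n+\bar n+3c\sigma^2/\delta)}{1-a^*}\qquad\text{for all }k,i.$$

*Proofs.* See Appendix B.

This bound takes the place of the conditional consistency in [1], which we do not claim. To pass from $V_{k,i}$ to the MSE we must also control $P_{k,i}$. Write $\Phi_{t,k}=A_{t-1}\cdots A_k$ and $\Phi_{k,k}=I$.

**Assumption 3.1.** There are $\lambda_1,\lambda_2,\bar q>0$ with $\lambda_1I\le A_kA_k^T\le\lambda_2I$ and $\bar Q_k\le\bar qI$ for all $k$.

**Assumption 3.2** (Robust collective detectability at rate $\rho\in[0,1)$). There are an integer $\ell\ge1$ and $K>0$ such that, for all $k\ge0$,
$$\Phi_{k+\ell,k}^T\Phi_{k+\ell,k}\le\rho^\ell I+K\sum_{t=k+1}^{k+\ell}\sum_{j=1}^N\Phi_{t,k}^TH_{t,j}\Phi_{t,k}.\tag{6}$$

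The bounds on $A_k$ are those of [1]. The conditions on the multiplicative noise in [1] serve there only to bound $\bar Q_k$, which we assume directly. Assumption 3.2 is a form of uniform detectability [20]. The next lemma compares it with familiar conditions.

**Lemma 3.3.** Let Assumption 2.1 and the bounds on $A_k$ hold.

1. Suppose $\sum_{t=k}^{k+\bar N}\sum_j\Phi_{t,k}^TH_{t,j}\Phi_{t,k}\ge\alpha I$ for some $\bar N$, some $\alpha>0$ and all $k\ge1$. This is the form of robust collective observability used in [1, Lemma III.4]. Then Assumption 3.2 holds with $\rho=0$.
2. Consider the centralized recursion $\bar P^c_k=A_{k-1}P^c_{k-1}A_{k-1}^T+\bar Q_{k-1}$, $(P^c_k)^{-1}=(\bar P_k^c)^{-1}+\sum_jH_{k,j}$, with $P^c_0>0$. If $\sup_k\|\bar P_k^c\|<\infty$, then Assumptions 3.1 and 3.2 hold for some $\rho<1$.

*Proof.* See Appendix C.

**Lemma 3.4.** Let Assumptions 2.1, 3.1 and 3.2 hold with $\rho<a_*$, and let $\mathcal G$ be strongly connected. There are $g\ge1$ and an integer $L$ with the following properties.

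1. If $m\ge1$ and $\max_i\|P_{k,i}\|\le m$, then $\|\tilde P_{k+1,i}\|\le gm$ and $\|P_{k+1,i}\|\le gm$ for all $i$.
2. For every $\kappa\in(0,1)$ there is a constant $\bar m(\kappa)$ for which the following is true. Let $m\ge\bar m(\kappa)$ and $\max_i\|P_{k,i}\|\le m$. Suppose that on every link $(j,i)$ and for $k<t\le k+L$,
$$\|D_{t,i,j}\|\le m^{1-\kappa}\quad\text{and}\quad\big(\chi_{t,i,j}=1\ \text{ or }\ \|\tilde P_{t,i}\|\le m^{1-\kappa}\big).$$
Then $\max_i\|P_{k+L,i}\|\le m/2$.

*Proof.* See Appendix D.

We can now state the main result.

**Theorem 3.1.** Let Assumptions 2.1–2.3, 3.1 and 3.2 hold with $\rho<a_*$, and let $\mathcal G$ be strongly connected. Then there is a constant $\mathsf C$, independent of $\sigma$, such that Algorithm 1 satisfies
$$\sup_{k\ge0}\,\max_iE\|e_{k,i}\|^2\le\mathsf C(1+\sigma^2).$$
Moreover, $\sup_{k,i}E\{\|P_{k,i}\|^p+\|\tilde P_{k,i}\|^p\}<\infty$ for every $p\ge1$.

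*Proof.* See Appendix E.

Under the observability condition of [1] we have $\rho=0$, so all weights are admissible. More generally, suppose that the dynamics satisfy the bounds on $A_k$ and that the centralized filter with perfect channels has a bounded prediction covariance. Then all self-weights sufficiently close to one are admissible, with a threshold that does not depend on the channel. The last assertion of the theorem shows that the filter does not overcome the noise by transmitting ever larger matrices.

## IV. Filter with a Gate

Algorithm 1 is linear in the received estimates and passes their noise on to the error. To handle impulsive noise, we discard an estimate that lies too far from the receiver's own. The threshold grows with the receiver's covariance, so a sensor that lacks information opens its gate. Let
$$\Gamma(m)=\exp\big((\ln m)^{3/2}\big)\ \text{ for }m\ge1,\qquad \Gamma(m)=1\ \text{ for }m<1.$$

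---

**Algorithm 2.** Run Algorithm 1 with
$$\chi_{k,i,j}=\begin{cases}1,&\|\check x_{k,i,j}-\tilde x_{k,i}\|^2\le\Gamma(\|\tilde P_{k,i}\|),\\0,&\text{otherwise.}\end{cases}$$

---

The following assumption replaces Assumption 2.3.

**Assumption 4.1.** There are unknown constants $\eta\in(0,1]$ and $c_0$ such that, for all times, sensors and links,
$$E_{k-1}\{\|\varepsilon_{k,i,j}\|^\eta+\|Z_{k,i,j}\|^\eta+\|B_{k,i,j}\|^{1+\eta}\}\le c_0,\qquad E\{V_{0,i}^{1+\eta}+d_{k,i}^{1+\eta}\}\le c_0.$$

**Theorem 4.1.** Let Assumptions 2.1, 2.2, 3.1, 3.2 and 4.1 hold with $\rho<a_*$, and let $\mathcal G$ be strongly connected. Then Algorithm 2 satisfies
$$\sup_{k\ge0}\,\max_iE\|e_{k,i}\|^2<\infty,$$
and every moment of $\|P_{k,i}\|$ and $\|\tilde P_{k,i}\|$ is bounded uniformly in $k$.

*Proof.* See Appendix F.

For example, take Gaussian initial errors and plant noise, with no multiplicative noise or fading. Let every transmitted number suffer independent centered Cauchy noise of a fixed scale. Then Assumptions 2.2 and 4.1 hold with $\eta=1/2$. The received numbers have no mean, yet the MSE is bounded and the filter uses no channel parameter.

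## V. Counterexamples

Both examples use the scalar plant $x_{k+1}=Ax_k+w_k$, without fading, on the undirected path $1-2-3$. We take $C_1=1$, $C_2=C_3=0$ and $a_{2,1}=a_{2,3}$. The variables $x_0,w_k,v_{k,i}$ are standard Gaussian, and $\hat x_{0,i}=0$, $P_{0,i}=1$, $\varepsilon_{k,i,j}=0$. The matrix noise is independent of the plant. This system is collectively observable.

We consider filters with the prediction and update of Algorithm 1 and with fusion $\hat x_{k,i}=\sum_jW_{k,i,j}\tilde x_{k,j}$. The weights are supported on $i$ and its neighbors and sum to one. Both the weights and $P_{k,i}$ are functions of the values $Y$ that sensor $i$ has received.

### A. Example 1

A natural repair of the example in Section II-A is to clip the received variance at zero and then inflate it.

**Proposition 5.1.** Let $A=20$. In Algorithm 1, replace $h(y)$ by $c'/(\delta'+\max\{y,0\})$, for any fixed $c',\delta'>0$. If the $D_{k,i,j}$ are i.i.d. centered Gaussian with sufficiently large variance, then $Ee_{k,2}^2\to\infty$.

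### B. Example 2

Call a rule *anonymous at level* $\bar p\ge1$ if, as long as every received value equals $1$, its weights are nonnegative, $W_{k,2,1}=W_{k,2,3}$, and $0<P_{k,i}\le\bar p$. Algorithm 1 is anonymous at a level that does not depend on $A$.

**Proposition 5.2.** Let $A\ge4$. For every rule that is anonymous at level $\bar p$, there is matrix noise that is uniformly bounded, symmetrically distributed and independent over time, such that $Ee_{k,2}^2\ge2^k$ and
$$E|D_{k,i,j}|^p\le16\,\bar p^{\,p}A^{2p-2}\qquad\text{for all }p>0.$$

*Proofs.* See Appendix G.

For these rules, therefore, symmetry and an unknown almost sure bound cannot replace unimodality. If $\bar p$ does not depend on $A$ and $p<1$, the displayed moment tends to zero as $A\to\infty$. So a known bound on a moment of order below one cannot replace part 2) of Assumption 2.2.

## VI. Conclusion

Known almost sure bounds on the channel noise are not needed for a bounded MSE in the setting of [1]. An integrable substitute for the matrix inverse handles tight star-unimodal noise of any intensity. Under Assumption 4.1, a gate also handles estimates received with infinite variance. The price is conservatism: information from neighbors is discounted even on clean links, and the constants in the MSE bounds are not optimized.

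## Appendix

### A. Proof of Lemma 3.1

Let $\Psi(y)=\int_{-\infty}^yh$, $Y(u)=P+B+uZ$ and $\phi(u)=\operatorname{Tr}\Psi(Y(u))$. By (5), $0\le\phi\le2nc$. We also have $\phi'(u)=\operatorname{Tr}(Zh(Y(u)))$. This formula holds for polynomial $\Psi$ by cyclicity of the trace, and extends by $C^1$ approximation on a compact interval containing all the spectra.

Integration by parts gives
$$E\{U\phi'(U)\}=\nu\int_0^1u^\nu\phi'(u)\,du=\nu\big(\phi(1)-E\phi(U)\big)\ge-2\nu nc.$$
With $Y=Y(U)$ we have $P=Y-B-UZ$. Thus (5) yields
$$\operatorname{Tr}(Ph(Y))=\operatorname{Tr}(Yh(Y))-\operatorname{Tr}(Bh(Y))-U\phi'(U)\le nc+nc\|B\|/\delta-U\phi'(U).$$
Taking expectations proves the lemma. ∎

### B. Proofs of Lemma 3.2 and Proposition 3.1

If $S$ has full row rank, then $S^T(SS^T)^{-1}S$ is an orthogonal projection, so
$$(Su)^T(SS^T)^{-1}(Su)\le\|u\|^2.\tag{7}$$
Dropping indices, the prediction error is $\bar e=Ae-\bar w$, and $\tilde P^{-1}\tilde e=\bar P^{-1}\bar e+\bar C^T\bar R^{-1}\bar v$. Apply (7) first with
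$$S=[AP^{1/2},\ \bar Q^{1/2}],\qquad u=(P^{-1/2}e,\,-\bar Q^{-1/2}\bar w),$$
and then with
$$S=[\bar P^{-1/2},\ \bar C^T\bar R^{-1/2}],\qquad u=(\bar P^{-1/2}\bar e,\ \bar R^{-1/2}\bar v).$$
Together these give $\tilde V_{k,i}\le V_{k-1,i}+d_{k,i}$.

For the fusion at sensor $i$, put $\Omega_i=a_{i,i}\tilde P_{k,i}^{-1}$ and $z_i=\tilde e_{k,i}$. For each link $(j,i)$, put $\Omega_j=a_{i,j}\chi_{k,i,j}h(Y_{k,i,j})$ and $z_j=\tilde e_{k,j}+\varepsilon_{k,i,j}$. Applying (7) with blocks $S_j=\Omega_j^{1/2}$ and $u_j=\Omega_j^{1/2}z_j$ gives $V_{k,i}\le\sum_jz_j^T\Omega_jz_j$. For $j\ne i$,
$$z_j^T\Omega_jz_j\le\tfrac32\tilde e_{k,j}^T\Omega_j\tilde e_{k,j}+3\varepsilon_{k,i,j}^T\Omega_j\varepsilon_{k,i,j}.$$
Use $h(Y_{k,i,j})\le\Lambda_{k,i,j}\tilde P_{k,j}^{-1}$ in the first term and $h\le c/\delta$ in the second. This proves Lemma 3.2.

For both algorithms, $\tilde P_{k,j}$ and $\tilde V_{k,j}$ are $\mathcal F_{k-1}$-measurable. Let $\mathcal F_{k-1}^+$ be generated by $\mathcal F_{k-1}$ and the matrices $B,Z$ of time $k$. Lemma 3.1 and the value of $c$ give
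$$E\{\Lambda_{k,i,j}\mid\mathcal F^+_{k-1}\}\le nc(1+2\nu+\|B_{k,i,j}\|/\delta),\qquad E_{k-1}\Lambda_{k,i,j}\le\tfrac12.\tag{8}$$
Hence $E_{k-1}M_k\le\bar M$ entrywise, where $\bar M$ has diagonal entries $a_{i,i}$ and off-diagonal entries $\frac34a_{i,j}$. Its row sums are at most $r_0=(3+a^*)/4<1$. By Lemma 3.2 and (2),
$$\max_iEV_{k,i}\le r_0\big(\max_iEV_{k-1,i}+n+\bar n\big)+3c\sigma^2/\delta.$$
Since $EV_{0,i}\le n$, Proposition 3.1 follows by induction. ∎

### C. Proof of Lemma 3.3

For part 1), take $\ell=\bar N+1$. The double sum in (6) is at least $\alpha A_k^TA_k\ge\alpha\lambda_2^{-\bar N}\Phi_{k+\ell,k}^T\Phi_{k+\ell,k}$.

For part 2), let $\bar P^c_t\le\bar pI$ and $\rho_0=1-\underline q/\bar p$. Then $\bar Q_{t-1}\le\bar pI$ and $A_{t-1}P^c_{t-1}A_{t-1}^T\le\rho_0\bar P_t^c$. Consequently,
$$A_{t-1}^T(P^c_t)^{-1}A_{t-1}\le\rho_0(P^c_{t-1})^{-1}+\sum_jA_{t-1}^TH_{t,j}A_{t-1}.$$
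Also $(P_t^c)^{-1}\ge I/\bar p$ for $t\ge1$, and $(P^c_t)^{-1}\le\mathsf CI$ for $t\ge0$. Iterating over $k<t\le k+\ell$ gives (6) with $K=\bar p$ and with $\bar p\,\mathsf C\rho_0^\ell$ in place of $\rho^\ell$. This number is below one for large $\ell$. ∎

### D. Proof of Lemma 3.4

Since $P_{t,i}\le\tilde P_{t,i}/a_*\le\bar P_{t,i}/a_*$, part 1) holds with $g=\max\{1,(\lambda_2+\bar q)/a_*\}$.

For part 2), use $\rho<a_*$ to choose an integer $r\ge1$ such that $L=r\ell+N$ satisfies
$$8\lambda_2^N\rho^{r\ell}\le a_*^L.\tag{9}$$
Choose $b\ge1$ with $b^{-1}I\le\Phi_{t,k}^T\Phi_{t,k}\le bI$ whenever $k\le t\le k+L$. Put $z=m^{1-\kappa}$ and
$$J_{t,i}=\Phi_{t,k}^TP_{t,i}^{-1}\Phi_{t,k},\qquad\tilde J_{t,i}=\Phi_{t,k}^T\tilde P_{t,i}^{-1}\Phi_{t,k},\qquad G_{t,i}=\Phi_{t,k}^TH_{t,i}\Phi_{t,k}.$$
Below, "large $m$" refers to a threshold that does not depend on $k$ or on the sample path. The algorithm gives
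$$\tilde J_{t,i}\ge(J_{t-1,i}^{-1}+b\bar qI)^{-1}+G_{t,i},\qquad J_{t,i}\ge a_*\tilde J_{t,i}.\tag{10}$$
If $J>0$, $J\ge X\ge0$ and $s\ge0$, then $X^{1/2}(J^{-1}+sI)X^{1/2}\le(1+s\|X\|)I$. Equivalently,
$$(J^{-1}+sI)^{-1}\ge X/(1+s\|X\|).\tag{11}$$

*Step 1: prior information.* We have $J_{k,i}\ge I/m$. For large $m$, (10) and (11) give
$$J_{k+L,i}\ge\frac{a_*^L}{m(1+b\bar q/m)^L}I\ge\frac{a_*^L}{2m}I.\tag{12}$$

*Step 2: one hop.* Let $k<t\le k+L$, $a_{i,j}>0$, $0\le X\le\tilde J_{t,j}$ and $\|X\|\le bb_H/z$. We claim that there is a constant $c_1>0$ such that, for large $m$,
$$J_{t,i}\ge2\omega X,\qquad\omega:=c_1(\ln m)^{-2}\le\tfrac12.\tag{13}$$
If $i=j$, this follows from (10). If $\|\tilde P_{t,i}\|\le z$, then $J_{t,i}\ge a_*I/(bz)\ge a_*X/(b^2b_H)$.

In the remaining case $\chi_{t,i,j}=1$. The matrix $Y=Y_{t,i,j}$ satisfies $Y\ge-zI$, so $|Y|\le Y+2zI\le\tilde P_{t,j}+3zI$. By part 1), $\|Y\|\le(g^L+1)m$. Hence, for a constant $c_2>0$,
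$$h(Y)\ge c_2(\ln m)^{-2}(\delta I+|Y|)^{-1}\ge c_2(\ln m)^{-2}\big(\tilde P_{t,j}+(\delta+3)zI\big)^{-1}.$$
By (11),
$$J_{t,i}\ge\frac{a_{i,j}c_2}{(\ln m)^2}\big(\tilde J_{t,j}^{-1}+(\delta+3)bzI\big)^{-1}\ge\frac{a_{i,j}c_2}{(\ln m)^2}\cdot\frac{X}{1+(\delta+3)b^2b_H}.$$
This proves (13). If $t<k+L$ and $z\ge b^2\bar qb_H$, then (10), (11) and (13) also give $\tilde J_{t+1,i}\ge\omega X$. So the step can be repeated with $\omega X$ in place of $X$.

*Step 3: all measurements.* Let $k<t\le k+r\ell$. By strong connectivity and the self-loops, any $j$ is joined to any $i$ by a walk of exactly $k+L-t+1$ steps. Start from $X=G_{t,j}/z$ and repeat Step 2 along this walk. This gives
$$J_{k+L,i}\ge\omega^LG_{t,j}/z.\tag{14}$$
Apply (6) on $r$ consecutive windows, and then use (12) and (14):
$$\Phi_{k+L,k}^T\Phi_{k+L,k}\le\lambda_2^N\Big(\rho^{r\ell}I+K\sum_{t=k+1}^{k+r\ell}\sum_jG_{t,j}\Big)\le\lambda_2^N\Big(\frac{2m\rho^{r\ell}}{a_*^L}+\frac{KNLz}{\omega^L}\Big)J_{k+L,i}.$$
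By (9), the first term of the last coefficient is at most $m/4$. The second is $O(m^{1-\kappa}(\ln m)^{2L})$, which is at most $m/4$ for large $m$. Since $\Phi_{k+L,k}$ is invertible, $I\le(m/2)P_{k+L,i}^{-1}$. ∎

### E. Proof of Theorem 3.1

The variables $\|P_{k,i}\|$ and $V_{k,i}$ are dependent, and Proposition 3.1 controls only the first moment of $V_{k,i}$. We therefore estimate their product directly.

*Step 1: large noise is rare, even when weighted by $M_k$.* Let $\xi_k$ be the maximum of $\|B_{k,i,j}\|+\|Z_{k,i,j}\|$ over all links. It is $\mathcal F_{k-1}^+$-measurable and bounds every $\|D_{k,i,j}\|$. By Assumption 2.2,
$$\Pr\nolimits_{k-1}\{\xi_k>t\}\le\pi(t):=N^2\big(2\delta/t+\psi(t/2)\big)\to0.$$
For every $s>0$, (8) gives
$$E_{k-1}\{\Lambda_{k,i,j}1_{\{\xi_k>t\}}\}\le nc\big((1+2\nu+s/\delta)\pi(t)+\psi(s)/\delta\big).$$
Choose first $s$ and then $t$ large. We find that for every $\theta>0$ there is $t_0$ such that, for all $k$,
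$$\Pr\nolimits_{k-1}\{\xi_k>t_0\}\le\theta,\qquad E_{k-1}\{M_k1_{\{\xi_k>t_0\}}\}\le\theta\bar M\ \text{ entrywise}.\tag{15}$$
Fix $p\ge1$ and $r_1\in(r_0,1)$. Choose $\theta$ so that $Lg^{pL}\theta\le1/4$ and $(1+Lg^L\theta)r_0^L\le r_1^L$.

*Step 2: moments of the matrices.* Put $m_*=\max\{1,\bar m(1/2),t_0^2\}$ and $m_k=\max\{m_*,\max_i\|P_{k,i}\|\}$. By Lemma 3.4, $m_{k+1}\le gm_k$ always, and
$$\max_{k<l\le k+L}\xi_l\le t_0\quad\Longrightarrow\quad m_{k+L}\le\max\{m_*,m_k/2\}\le m_k.\tag{16}$$
Thus
$$E_km_{k+L}^p\le m_*^p+(2^{-p}+Lg^{pL}\theta)m_k^p\le m_*^p+\tfrac34m_k^p.$$
Since $m_0$ is deterministic,
$$E_0m_k^p\le\mathsf C\quad\text{almost surely, for all }k.\tag{17}$$
Together with $\|\tilde P_{k,i}\|\le gm_{k-1}$, this proves the moment assertion. From now on take $p=1$.

*Step 3: weighted contraction.* Let $T_{k,s}=M_k\cdots M_{s+1}$ and $T_{s,s}=I$. The remaining matrix and vector inequalities in this proof are entrywise. By (16),
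$$m_{s+L}T_{s+L,s}\le m_s\Big(1+g^L\sum_{l=s+1}^{s+L}1_{\{\xi_l>t_0\}}\Big)T_{s+L,s}.$$
Condition successively, starting from the latest factor, and use $E_{l-1}M_l\le\bar M$ and (15). This gives
$$E_s\{m_{s+L}T_{s+L,s}\}\le m_s(1+Lg^L\theta)\bar M^L.$$
Split $(s,k]$ into blocks of length $L$ and one shorter block, on which $m_l$ grows by a factor of at most $g^L$. Then
$$E_s\{m_kT_{k,s}\}\le g^Lm_s(1+Lg^L\theta)^{\lfloor(k-s)/L\rfloor}\bar M^{k-s}.\tag{18}$$
The row sums of the right-hand side are at most $g^Lr_1^{k-s}m_s$.

*Step 4: the MSE.* Lemma 3.2 gives
$$V_k\le T_{k,0}V_0+\sum_{l=1}^k\big(T_{k,l-1}d_l+T_{k,l}f_l\big).$$
Here $V_0$ and $d_l$ are $\mathcal F_0$-measurable, and $f_l$ is $\mathcal F_l$-measurable. Since $\|e_{k,i}\|^2\le m_kV_{k,i}$, (18) yields
$$E\|e_{k,i}\|^2\le g^L\Big(r_1^km_0Nn+\sum_{l=1}^kr_1^{k-l}E\{m_{l-1}\|d_l\|_1+m_l\|f_l\|_1\}\Big).$$
By (2) and (17), $E\{m_{l-1}\|d_l\|_1\}=E\{\|d_l\|_1E_0m_{l-1}\}\le\mathsf C$. By Assumption 2.3 and (17),
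$$E\{m_l\|f_l\|_1\}\le gE\{m_{l-1}E_{l-1}\|f_l\|_1\}\le\mathsf C\sigma^2.$$
Summing the geometric series completes the proof. ∎

### F. Proof of Theorem 4.1

The function $\Gamma$ is nondecreasing and grows faster than every power. For fixed $a>0$ and $m\to\infty$,
$$\frac{\Gamma(am)}{\Gamma(m)}=m^{o(1)},\qquad\frac{\Gamma(m/2)}{\Gamma(m)}\to0,\qquad\Gamma(m^{1-\kappa})=\Gamma(m)^{(1-\kappa)^{3/2}}.\tag{19}$$

*Step 1: exponents.* Let $\xi_k$ be as in Appendix E. Assumption 4.1 gives $E_{k-1}\xi_k^\eta\le\mathsf C$. Writing $\tilde P=Y-D$ and using (5), we get $\Lambda_{k,i,j}\le1+\xi_k/\delta$. Put $s=\eta^2/(1+\eta)$. By (8) and Hölder's inequality with exponents $1+\eta$ and $(1+\eta)/\eta$,
$$E_{k-1}\Lambda_{k,i,j}^{1+s}\le E_{k-1}\{(1+2\nu+\|B_{k,i,j}\|/\delta)(1+\xi_k/\delta)^s\}\le\mathsf C.$$
Interpolating with (8) gives $E_{k-1}\Lambda_{k,i,j}^{1+us}\le2^{u-1}\mathsf C^u$ for $u\in(0,1)$. We can therefore fix $p\in(1,1+\eta]$ with
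$$E_{k-1}\Lambda_{k,i,j}^p\le(3/5)^p.\tag{20}$$
Let $p_1=p-\eta/2$. Choose $\kappa\in(0,1/2]$ and $\beta$ with $p_1<\beta<p(1-\kappa)^{3/2}$. Define
$$m_k=\max\{1,\max_i\|P_{k,i}\|\},\qquad\mathsf u_k=E\,\Gamma(m_k)^\beta,\qquad\mathsf v_k=\max_iE\tilde V_{k,i}^p.$$
Each $\mathsf u_k$ is finite because $m_k\le g^km_0$. Lemma 3.2 and Assumption 4.1 give $\mathsf v_1<\infty$.

*Step 2: noise that passes the gate.* We have $\check x_{k,i,j}-\tilde x_{k,i}=\tilde e_{k,j}-\tilde e_{k,i}+\varepsilon_{k,i,j}$. So $\chi_{k,i,j}=1$ implies
$$\|\varepsilon_{k,i,j}\|^2\le\Theta:=3gm_{k-1}(\tilde V_{k,i}+\tilde V_{k,j})+3\Gamma(gm_{k-1}).$$
Since $\Theta$ is $\mathcal F_{k-1}$-measurable,
$$E\{\chi_{k,i,j}\|\varepsilon_{k,i,j}\|^{2p}\}\le E\{\|\varepsilon_{k,i,j}\|^\eta\Theta^{p_1}\}\le c_0E\Theta^{p_1}.$$
As $p_1<p$, Young's inequality bounds $(m\tilde V)^{p_1}$ by an arbitrarily small multiple of $\tilde V^p$ plus a constant times a power of $m$. By (19), both $\Gamma(gm)^{p_1}$ and every power of $m$ are $o(\Gamma(m)^\beta)$. Hence for every $\theta>0$ there is $\mathsf C_\theta$ with
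$$Ef_{k,i}^p\le\theta(\mathsf v_k+\mathsf u_{k-1})+\mathsf C_\theta.$$
Put $r_2=(9+a^*)/10<1$. Lemma 3.2, (20) and Minkowski's inequality give
$$(EV_{k,i}^p)^{1/p}\le r_2\mathsf v_k^{1/p}+\big(\theta(\mathsf v_k+\mathsf u_{k-1})+\mathsf C_\theta\big)^{1/p},\qquad\mathsf v_{k+1}^{1/p}\le\max_i(EV_{k,i}^p)^{1/p}+\mathsf C.\tag{21}$$
In particular, every $\mathsf v_k$ is finite.

*Step 3: drift of the matrices.* Write $m=m_k$, and suppose that $m\ge m_*$ for a sufficiently large constant $m_*$. Consider two events concerning the times $k<t\le k+L$:

- $\mathcal E_1$: some $\xi_t$ or some $\|\varepsilon_{t,i,j}\|$ exceeds $\sqrt m$.
- $\mathcal E_2$: some $\tilde V_{t,i}$ exceeds $\Gamma(m^{1-\kappa})/(9g^Lm)$.

Outside $\mathcal E_1\cup\mathcal E_2$, we have $\|D_{t,i,j}\|\le m^{1-\kappa}$. Since $\|\tilde e_{t,i}\|^2\le g^Lm\tilde V_{t,i}$, we also have
$$\|\check x_{t,i,j}-\tilde x_{t,i}\|^2\le3m+\tfrac23\Gamma(m^{1-\kappa})\le\Gamma(m^{1-\kappa}).$$
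So $\chi_{t,i,j}=1$ whenever $\|\tilde P_{t,i}\|>m^{1-\kappa}$. Lemma 3.4 gives $m_{k+L}\le m/2$, and (19) gives $\Gamma(m_{k+L})^\beta\le\frac14\Gamma(m)^\beta$.

In all cases $m_{k+L}\le g^Lm$. Markov's inequality gives $\Pr_k(\mathcal E_1)\le\mathsf Cm^{-\eta/2}$. By (19), the contribution of $\mathcal E_1$ to $E_k\Gamma(m_{k+L})^\beta$ is then at most $\frac14\Gamma(m)^\beta$.

On $\mathcal E_2$, (19) and the choice of $\beta$ give
$$\Gamma(g^Lm)^\beta\le\Big(\frac{\Gamma(m^{1-\kappa})}{9g^Lm}\Big)^p\le\sum_{t=k+1}^{k+L}\sum_i\tilde V_{t,i}^p.$$
Adding the case $m_k<m_*$ and taking expectations, we obtain
$$\mathsf u_{k+L}\le\tfrac12\mathsf u_k+N\sum_{t=k+1}^{k+L}\mathsf v_t+\Gamma(g^Lm_*)^\beta.\tag{22}$$

*Step 4: combining the two recursions.* Let $\bar{\mathsf u}$ and $\bar{\mathsf v}$ be the maxima of $\mathsf u_k$ and $\mathsf v_k$ up to an arbitrary finite horizon. By (22), $\bar{\mathsf u}\le2NL\bar{\mathsf v}+\mathsf C$. Then (21) gives
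$$\bar{\mathsf v}^{1/p}\le\Big(r_2+\big(\theta(1+2NL)\big)^{1/p}\Big)\bar{\mathsf v}^{1/p}+\mathsf C'_\theta,$$
where $\mathsf C'_\theta$ does not depend on the horizon. Choose $\theta$ so that the bracket is below one. Then $\mathsf v_k$ and $\mathsf u_k$ are bounded, and by (21) so is $EV_{k,i}^p$.

The bound on $\mathsf u_k$ controls every moment of $m_k$, and hence of $\|P_{k,i}\|$ and $\|\tilde P_{k+1,i}\|$. Since $p>1$, Hölder's inequality applied to $\|e_{k,i}\|^2\le m_kV_{k,i}$ completes the proof. ∎

### G. Proofs of Propositions 5.1 and 5.2

Let $\mathcal E$ be an event determined by the channel noise, on which all weights are nonnegative and $W_{t,2,1}=W_{t,2,3}$ for $t\le k$. Given the channel noise, each error is a linear combination of the independent variables $x_0,w_t,v_{t,i}$. Let $b_{t,i}$ be the coefficient of $-x_0$ in $e_{t,i}$, so that $b_{0,i}=1$.

On $\mathcal E$, prediction multiplies these coefficients by $A$. The update multiplies them by $\tilde P_{t,i}/\bar P_{t,i}>0$, which equals one at sensors 2 and 3. Fusion takes convex combinations with $W_{t,2,1}\le1/2$ and $W_{t,3,1}=0$. So all coefficients stay nonnegative, and $\min\{b_{t,2},b_{t,3}\}$ grows by a factor of at least $A/2$ per step. Therefore
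$$Ee_{k,2}^2\ge\Pr(\mathcal E)(A/2)^{2k}.\tag{23}$$

For Proposition 5.1, let $a$ be the smallest link weight and $\bar p=\max\{1,\delta'/(ac')\}$. Let $\mathcal E$ be the event that $D_{t,i,j}\le-(A^2\bar p+1)$ on all four links for $t\le k$. On $\mathcal E$, induction gives $\tilde P_{t,j}\le A^2\bar p+1$, $Y_{t,i,j}\le0$ and $P_{t,i}\le\bar p$. In particular, $W_{t,2,1}=W_{t,2,3}$. For large variance, $\Pr(\mathcal E)\ge3^{-4k}$, so (23) gives $Ee_{k,2}^2\ge(100/81)^k$.

For Proposition 5.2, let $\tilde p_{t,j}\in(0,A^2\bar p+1]$ be the deterministic value of $\tilde P_{t,j}$ when all earlier received values equal $1$. Set $D_{t,i,j}=s_t(1-\tilde p_{t,j})$. Here the $s_t$ are i.i.d., take each of the values $\pm1$ with probability $8/A^2$, and are zero otherwise. Then $|D_{t,i,j}|\le A^2\bar p\,|s_t|$, which gives the boundedness and the moment bound. On $\mathcal E=\{s_1=\dots=s_k=1\}$, every received value equals $1$. Thus (23) gives $Ee_{k,2}^2\ge(8/A^2)^k(A/2)^{2k}=2^k$. ∎
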